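# An Intrinsic Dimension Šidák Inequality for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a centered real symmetric Gaussian matrix with arbitrary covariance. Suppose that $\mathbb E X^2\preceq\sigma^2I$, and let $d=\operatorname{tr}(\mathbb EX^2)/\sigma^2$ be its intrinsic dimension. We prove that
$$\mathbb P(\|X\|\le t\sigma)\ \ge\ \mathbb P(|g|\le t)^{Cd}\qquad\text{for every }t\ge2,$$
where $g$ is a standard normal variable and $C$ is a universal constant. This is a matrix form of Šidák's inequality. It is optimal up to the value of $C$, and it fails for every $t<2$.

The inequality comes from a more general principle. If $\alpha\le\lambda_{\min}(M)$ and $M+X$ has on average $\nu$ eigenvalues below $\alpha$, then with probability at least $e^{-\nu}$ it has none below $\alpha-18\sigma$.

As an application, we prove an existence theorem for rounding fractional solutions of max-min eigenvalue augmentation with matrices of any rank. The same theorem shows that the worst-case discrepancy of $m$ symmetric $n\times n$ contractions is $(1+o(1))\sqrt{2m\ln(n/m)}$ when $n/m\to\infty$ and $\ln(n/m)=o(m)$.

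## 1. Introduction

Given real symmetric $n\times n$ matrices $A_1,\dots,A_m$, write $X(x)=\sum_ix_iA_i$. A *Gaussian series* $X$ is the value of this map at a standard Gaussian vector. Every centered real symmetric Gaussian matrix has this form. Throughout,
$$V:=\mathbb EX^2=\sum_{i=1}^mA_i^2\preceq\sigma^2I,\qquad d:=\frac{\operatorname{tr}V}{\sigma^2}\le n, \tag{1}$$
with $\sigma>0$. We ask how likely it is that no eigenvalue of $M+X$ crosses a given level, for a fixed symmetric matrix $M$.

**Max-min eigenvalue augmentation.** Lamperski, Yang and Prokopyev (2025) study how to choose at most $k$ of the positive semidefinite (PSD) matrices $A_i$ so that adding them to a PSD matrix $M$ makes the minimum eigenvalue as large as possible. They round a semidefinite relaxation independently. To handle $k<n$, they prove a lower-tail inequality in which an intrinsic dimension replaces $n$. Their guiding observation is that directions in which $M$ is already large should not be counted.

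Like the inequalities of Oliveira (2010), Tropp (2012) and Minsker (2017), theirs bounds the success probability by $1-\nu$, where $\nu$ is a dimension times a tail probability. For a Gaussian series the standard bound is
$$\mathbb P(\|X\|\le t\sigma)\ge1-2ne^{-t^2/2}. \tag{2}$$
Such bounds say nothing once $\nu\ge1$, which is where the logarithms in rounding guarantees come from. Yet an exponentially small probability is often enough to produce a good rounding.

**Šidák's inequality.** If the $A_i$ commute, then the eigenvalues of $X$ are jointly Gaussian. The inequality of Šidák (1967) and Khatri (1967) then gives
$$\mathbb P(\|X\|\le t\sigma)\ge\mathbb P(|g|\le t)^n. \tag{3}$$
So $1-\nu$ is replaced by roughly $e^{-\nu}$. This underlies the geometric proofs of Spencer's theorem (Spencer, 1985; Gluskin, 1989; Giannopoulos, 1997). Without commutativity, the event in (3) is an intersection of infinitely many slabs, and the scalar inequality gives nothing.

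**Matrix small-ball bounds.** The Gaussian geometry of operator norm balls was studied by Reis and Rothvoss (2020), and by Bansal, Jiang and Meka (2023), who used the inequalities of Bandeira, Boedihardjo and van Handel (2023).

The closest work is that of Akbas and Sra (2026a; 2026b). They proved the Matrix Spencer conjecture by means of determinantal weights and matrix-weighted Poincaré inequalities. The Gaussian limit of inequality (1.3) in their second paper is
$$\mathbb P(\|X\|\le t\sigma)\ge\exp(-Cd/t^2)$$
for $t$ above a universal constant. Kathuria (2026) and its companion papers obtain matrix discrepancy bounds by a variational method.

We know of no earlier small-ball bound for general Gaussian series that has the scalar rate $e^{-t^2/2}$ beyond the reach of the union bound, or that holds down to $t=2$.

### 1.1. Summary of approach, contributions, and organization

**Approach.** Call $-\ln\mathbb P(E)$ the *cost* of an event $E$. A determinantal weight confines a Gaussian series to norm $2\sigma$ at cost $O(d)$. It charges for every direction, however, including those in no danger. We apply it only to a small, random set of directions.

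Split $X$ into two independent halves and reveal the first. A few eigenvalues have now crossed the level. The rows and columns of the second half that meet their eigenspace form a Gaussian series of small intrinsic dimension, so they are cheap to confine. On the orthogonal complement we face the original problem with half the variance.

The overshoots of the two halves lie on orthogonal subspaces, so they combine by a maximum and not by a sum. The overshoot $a\sigma$ therefore obeys a contracting recursion $a\mapsto a/\sqrt2+O(1)$, and the dimension drops out.

**Contributions and organization.** Section 2 collects the tools. Section 3 contains the main results. Theorem 3.1 converts any bound on the expected number of outlying eigenvalues of a Gaussian matrix into a lower bound on the probability that there are none, at the price of a shift by $18\sigma$. Theorem 3.3 extends (3) to all Gaussian series for $t\ge2$, with $Cd$ in place of $n$. Section 4 derives a rounding theorem with the optimal leading constant. Proofs are in Appendix A.

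## 2. Background and preliminaries

We write $\gamma$ for standard Gaussian measure and $\varphi$ for the standard normal density. For a symmetric matrix $Y$, we write $Y_+$ for its positive part, $N_+(Y)$ for its number of positive eigenvalues, and $N_s(Y)$ for its number of eigenvalues outside $[-s,s]$. A set $K$ is *symmetric* if $K=-K$. A condition containing $\pm$ is required for both signs. The letters $c,C$ denote positive universal constants. We use freely that $Y\mapsto\operatorname{tr}f(Y)$ is convex when $f$ is convex.

### 2.1. Gaussian correlation and partial colorings

**Theorem 2.1** (Royen, 2014). *If $K,K'\subseteq\mathbb R^m$ are closed, symmetric and convex, then $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.*

The following consequence was proved earlier by Hargé (2004).

**Corollary 2.2.** *Let $x$ be standard Gaussian, and let $K$ be closed, symmetric and convex with $\gamma(K)>0$. For every convex $\psi\ge0$, we have $\mathbb E[\psi(x)\mid x\in K]\le\mathbb E\psi(x)$.*

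*Proof.* Neither side changes if $\psi$ is replaced by its even part. Apply Theorem 2.1 to $K$ and each sublevel set of the even part. □

The next result is needed only in Section 4.

**Theorem 2.3** (Gluskin, 1989; Giannopoulos, 1997). *There are $c,C>0$ with the following property. If $K\subseteq\mathbb R^m$ is closed, symmetric and convex with $\gamma(K)\ge e^{-cm}$, then $CK$ contains a point of $\{-1,0,1\}^m$ with at least $cm$ nonzero entries.*

### 2.2. First-moment bounds

**Lemma 2.4.** *Let $X$ be a Gaussian series satisfying (1).*

*(a) If $H\preceq0$, then $\mathbb E\operatorname{tr}(H+X)_+^2\le2\sigma^2\,\mathbb EN_+(H+X)$.*

*(b) If $\sigma=1$ and $\rho>0$, then $\mathbb E\operatorname{tr}(|X|-\rho I)_+^3\le12\,d\,\varphi(\rho)/\rho^4$.*

*(c) Let $r\ge d$ and $\theta>0$, and put $\Phi(Y)=r+\operatorname{tr}(\cosh(\theta Y)-I)$. Then $\mathbb E\Phi(Y+X)\le e^{\theta^2\sigma^2/2}\Phi(Y)$ for every symmetric $Y$.*

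*Proof.* See Appendix A.1. □

The cubic test function in (b) is borrowed from the scalar tail comparisons of Eaton (1974) and Pinelis (1994). Part (c) is in the spirit of Minsker (2017).

### 2.3. A small-ball bound at the spectral edge

**Proposition 2.5.** *Every Gaussian series satisfying (1) has $\mathbb P(\|X\|\le2\sigma)\ge(e/4)^d\ge e^{-d}$.*

*Proof.* See Appendix A.2. □

With unspecified constants, this estimate is due to Akbas and Sra, as is the idea of proving it by a matrix-weighted Poincaré inequality. We give a self-contained proof that reaches the threshold $2\sigma$. For the general theory of such Poincaré inequalities, see Cordero-Erausquin (2019).

## 3. Intrinsic dimension small-ball inequalities

Our first theorem contains no dimension parameter at all.

**Theorem 3.1.** *Let $X$ be a Gaussian series with $\mathbb EX^2\preceq\sigma^2I$. Let $M$ be symmetric and let $\alpha\le\lambda_{\min}(M)$. If $\nu$ is the expected number of eigenvalues of $M+X$ below $\alpha$, then*
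$$\mathbb P\big(\lambda_{\min}(M+X)\ge\alpha-18\sigma\big)\ge e^{-\nu}.$$

*Proof.* See Appendix A.3. □

Thus a direction in which $M$ is large is charged only for its actual contribution to $\nu$. Taking $H=\alpha I-M$ and replacing $X$ by $-X$, we can write the theorem as
$$\mathbb P(H+X\preceq18\sigma I)\ge\exp\big(-\mathbb EN_+(H+X)\big)\qquad\text{for all }H\preceq0. \tag{4}$$
The following two-sided form is convenient for iteration.

**Corollary 3.2.** *Let $X$ be as in Theorem 3.1, let $Y$ be symmetric, and let $s\ge0$. The closed symmetric convex set*
$$K=\big\{x:\ \|Y\pm X(x)\|\le\max\{s,\|Y\|\}+18\sigma\big\}$$
*satisfies $\gamma(K)\ge\exp(-2\,\mathbb EN_s(Y+X))$.*

*Proof.* Put $s'=\max\{s,\|Y\|\}$. Apply (4) to $H=\operatorname{diag}(Y,Y,-Y,-Y)-s'I$ and the series $\operatorname{diag}(X,-X,X,-X)$. The expected count is $2\,\mathbb EN_{s'}(Y+X)\le2\,\mathbb EN_s(Y+X)$. □

For centered matrices, the shift can be removed completely.

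**Theorem 3.3** (Matrix Šidák inequality). *There is a universal constant $C$ such that every Gaussian series satisfying (1) has*
$$\mathbb P(\|X\|\le t\sigma)\ge\mathbb P(|g|\le t)^{Cd}\qquad\text{for all }t\ge2.$$

*Proof.* See Appendix A.4. □

Equivalently, the cost of $\{\|X\|\le t\sigma\}$ is $O(d\,e^{-t^2/2}/t)$. Since $e^{-u}\ge1-u$, this contains (2) for $t\ge2$, with $2n$ replaced by $O(d/t)$.

*Remark 3.4 (Sharpness).* A diagonal matrix of independent standard normals gives equality in Theorem 3.3 with $C=1$.

Now fix $t<2$ and let $X$ be a GOE matrix normalized so that $\mathbb EX^2=I$. The statistic $\operatorname{tr}(-X-tI)_+$ is an $O(1)$-Lipschitz function of the underlying standard Gaussians. By the semicircle law, its mean is at least $c_tn$ for large $n$. Gaussian concentration gives $\mathbb P(\lambda_{\min}(X)\ge-t)\le e^{-c_t'n^2}$. Hence Theorem 3.3 fails at every $t<2$, whatever the value of $C$. For the same reason, the constant $18$ in Theorem 3.1 cannot be lowered below $2$. □

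**Proof outline.** Theorem 3.1 follows the recursion described in Subsection 1.1. Corollary 2.2 makes the recursion possible: conditioning the first half on a symmetric convex event, however unlikely, does not increase the expectation of a nonnegative convex spectral statistic.

For Theorem 3.3, normalize $\sigma=1$, reveal $X$ in pieces of variance $1/2,1/4,\dots$, and apply Corollary 3.2 to each piece. When variance $w$ remains, we keep the spectrum at distance of order $\sqrt w$ from the final level $t$. This multiplies the expected number of outliers by $e^{O(t\sqrt w)}$. The missing variance divides it by $e^{\Omega(t^2w)}$. The costs are therefore summable down to $w\approx t^{-2}$, where a shift of order $\sqrt w$ changes the Gaussian tail only by a constant factor.

## 4. Approximation guarantee for rounding

**Theorem 4.1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $A_1,\dots,A_m$ be real symmetric, with $\|A_i\|\le W$ and $\operatorname{tr}A_i^2\le rW^2$ for some $r\ge1$. Let $z\in[0,1]^m$ and $v\ge\max\{1,\sum_iz_i(1-z_i)\}$. Then there exists $\xi\in\{0,1\}^m$ with $\sum_i\xi_i\le\sum_iz_i$ and*
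$$\Big\|\sum_i(\xi_i-z_i)A_i\Big\|\le(1+\epsilon)W\sqrt{2v\ln(2+r/v)}+C_\epsilon W\sqrt v .$$

*Proof.* See Appendix A.5. □

For max-min eigenvalue augmentation, let $z$ solve the semidefinite relaxation, whose value is at least the integer optimum $\mathrm{OPT}$. Put $W=\max_i\|A_i\|$ and $R=\max_i\operatorname{tr}A_i$. Taking $r=R/W$ and $v=k$ gives the following.

**Corollary 4.2.** *If $M,A_1,\dots,A_m$ are PSD, then some set $S$ with $|S|\le k$ has every ordered eigenvalue of $M+\sum_{i\in S}A_i$ within*
$$(1+\epsilon)W\sqrt{2k\ln\Big(2+\frac R{Wk}\Big)}+C_\epsilon W\sqrt k$$
*of the corresponding eigenvalue of $M+\sum_iz_iA_i$.*

The relaxation is therefore tight up to a constant factor once it raises $\lambda_{\min}$ by twice this amount. Lamperski, Yang and Prokopyev require an increase of order $R\ln k$. Up to constants, our requirement is weaker when $R\ge W\sqrt k$. It can also be met when $R\ln k>Wk$, where theirs cannot, since the increase never exceeds $Wk$. For low-rank matrices theirs is the weaker requirement. Their result also comes with an algorithm, whereas we prove existence only.

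Taking $z_i=1/2$ and $r=n$ gives the second consequence.

**Corollary 4.3.** *For real symmetric $n\times n$ matrices $A_1,\dots,A_m$ with $\|A_i\|\le1$ and $n\ge m$, there are signs $\chi_i$ with*
$$\Big\|\sum_i\chi_iA_i\Big\|\le(1+\epsilon)\sqrt{2m\ln(n/m)}+C_\epsilon\sqrt m .$$

The order of magnitude is that of the Matrix Spencer conjecture, for which we refer to the work cited in Section 1. What we claim as new is the leading constant.

That constant is optimal when $n/m\to\infty$ and $\ln(n/m)=o(m)$. To see this, take diagonal matrices with independent uniform $\pm1$ entries, and put $s=(1-\epsilon)\sqrt{2\ln(n/m)}$. For a fixed signing, each diagonal entry of the sum exceeds $s\sqrt m$ with probability $p=e^{-(1+o(1))s^2/2}$, by moderate deviations for the binomial distribution. Eventually $p\ge m/n$. The expected number of signings of norm at most $s\sqrt m$ is then at most $2^m(1-p)^n\le(2/e)^m<1$.

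## 5. Discussion

Above the semicircular edge $2\sigma$, noncommutativity changes the worst-case cost of confining a Gaussian matrix by at most a constant factor. Below that edge, the cost can grow from order $n$ to order $n^2$.

Three questions remain open. Our constant $C$ in Theorem 3.3 is very large, and we do not know whether $C=1$ is possible. The best shift in Theorem 3.1 lies between $2\sigma$ and $18\sigma$. Finally, the proofs use Gaussian divisibility and Gaussian correlation, so they do not bound the success probability of independent Bernoulli rounding itself.

## A. Omitted proofs

### A.1. Proof of Lemma 2.4

All scalar functions in this proof grow at most exponentially. Let $f$ be $C^1$, and suppose that its divided differences satisfy $f^{[1]}(x,y)\le(w(x)+w(y))/2$ for some function $w$. Let $H$ be any symmetric matrix, and let $(\lambda_a,u_a)$ be orthonormal eigenpairs of $H+X$. Gaussian integration by parts and the Daleckii–Krein formula give
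$$\mathbb E\operatorname{tr}[Xf(H+X)]=\mathbb E\sum_{i,a,b}f^{[1]}(\lambda_a,\lambda_b)(u_a^\top A_iu_b)^2\le\mathbb E\operatorname{tr}[Vw(H+X)]. \tag{5}$$
The inequality uses $\sum_{i,b}(u_a^\top A_iu_b)^2=u_a^\top Vu_a$.

If $f$ is $C^2$ and $f''$ is convex, then $(f')^{[1]}(x,y)\le(f''(x)+f''(y))/2$. Applying (5) to $f'$ and $\sqrt\tau X$ yields
$$\frac{d}{d\tau}\mathbb E\operatorname{tr}f(H+\sqrt\tau X)\le\tfrac12\mathbb E\operatorname{tr}[Vf''(H+\sqrt\tau X)]. \tag{6}$$

**Part (a).** Let $f$ be smooth, zero on $(-\infty,0]$, with $0\le f'\le1$. We may take $w=2\cdot\mathbf 1_{(0,\infty)}$. Put $Y=H+X$. Since $H\preceq0$ and $f(Y)\succeq0$, inequality (5) gives
$$\mathbb E\operatorname{tr}[Yf(Y)]\le\mathbb E\operatorname{tr}[Xf(Y)]\le2\sigma^2\,\mathbb EN_+(Y).$$
Now let $f(y)$ increase to $y_+$.

**Part (b).** Let $f(x)=(|x|-\rho)_+^3$ and $f_\tau(x)=\mathbb Ef(x+\sqrt{1-\tau}\,g)$. Then $f_\tau''$ is convex and $\partial_\tau f_\tau=-f_\tau''/2$. For a fixed unit vector $u$, two applications of Jensen's inequality give
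$$\mathbb E\,u^\top f_\tau''(\sqrt\tau X)u\ge\mathbb Ef_\tau''(\sqrt\tau\,u^\top Xu)\ge f_\tau''(0).$$
Use this in an eigenbasis of $I-V\succeq0$, together with (6):
$$\frac d{d\tau}\mathbb E\operatorname{tr}f_\tau(\sqrt\tau X)\le-\tfrac12\mathbb E\operatorname{tr}[(I-V)f_\tau''(\sqrt\tau X)]\le(n-d)\,\partial_\tau f_\tau(0).$$
Integrating over $[0,1]$ and using $f(0)=0$, we get $\mathbb E\operatorname{tr}f(X)\le d\,\mathbb Ef(g)$. Finally,
$$\mathbb Ef(g)=2\int_0^\infty y^3\varphi(\rho+y)\,dy\le2\varphi(\rho)\int_0^\infty y^3e^{-\rho y}\,dy=\frac{12\varphi(\rho)}{\rho^4}.$$

**Part (c).** For every symmetric $Z$,
$$\operatorname{tr}[V\cosh(\theta Z)]\le\sigma^2\operatorname{tr}(\cosh(\theta Z)-I)+\operatorname{tr}V\le\sigma^2\Phi(Z).$$
So (6) gives $\frac d{d\tau}\mathbb E\Phi(Y+\sqrt\tau X)\le\frac12\theta^2\sigma^2\,\mathbb E\Phi(Y+\sqrt\tau X)$. Integrate over $[0,1]$. □

### A.2. Proof of Proposition 2.5

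Normalize $\sigma=1$ and assume $X\ne0$. After rotating the Gaussian coordinates and discarding unused ones, we may assume that the $A_i$ are linearly independent.

Put $\hat A_i=\operatorname{diag}(A_i,-A_i)$ and $\hat V=\sum_i\hat A_i^2$. Then $\hat V\preceq I$ and $\operatorname{tr}\hat V=2d$. On the bounded set $\Omega_t=\{x:\|X(x)\|<t\}$, define
$$Y=tI-\sum_ix_i\hat A_i,\qquad G=Y^{-1},\qquad D=\det(Y/t)=\det(I-X(x)^2/t^2).$$
The function $D$ is even and takes values in $(0,1]$. Moreover $-\ln D$ is strictly convex and tends to infinity at $\partial\Omega_t$. So for $0<\delta<1$, the set $\Omega=\{x\in\Omega_t:D>\delta\}$ is a smooth symmetric convex domain whose closure lies in $\Omega_t$.

**Step 1: a weighted Poincaré inequality.** Let $U=e^{-|x|^2/2}DG$. Write $\langle u,u'\rangle_U=u^\top Uu'$ and $|u|_U^2=\langle u,u\rangle_U$. We claim that every smooth $F:\overline\Omega\to\mathbb R^{2n}$ satisfies
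$$\min_{p\in\mathbb R^{2n}}\int_\Omega|F-p|_U^2\,dx\le\int_\Omega\sum_i|\partial_iF|_U^2\,dx. \tag{7}$$

Put $\Gamma_j=U^{-1}\partial_jU$ and $\mathcal L=\sum_j(\partial_j+\Gamma_j)\partial_j$. The claim says that the least positive Neumann eigenvalue $\lambda$ of $-\mathcal L$ is at least $1$. The weight $U$ is smooth and positive definite on $\overline\Omega$, and the principal part of $\mathcal L$ is the scalar Laplacian. Hence $\lambda$ has an eigenfunction $F$ that is smooth up to the boundary.

Let $\omega_i=\partial_iF$, and let $\mathbf n$ be the outer unit normal, so that $\sum_i\mathbf n_i\omega_i=0$ on $\partial\Omega$. Two integrations by parts give
$$\begin{aligned}\lambda\int_\Omega\sum_i|\omega_i|_U^2&=-\int_\Omega\sum_i\langle\omega_i,\partial_i\mathcal LF\rangle_U\\&=\int_\Omega\sum_{i,j}|\partial_i\omega_j|_U^2-\int_\Omega\sum_{i,j}\langle\omega_i,(\partial_i\Gamma_j)\omega_j\rangle_U-\int_{\partial\Omega}\sum_{i,j}\mathbf n_j\langle\omega_i,\partial_i\omega_j\rangle_U.\end{aligned} \tag{8}$$

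For each coordinate $a$, the vector $((U\omega_i)_a)_{i\le m}$ is tangent to $\partial\Omega$. Differentiating the boundary condition along these vectors gives
$$-\sum_{i,j}\mathbf n_j\langle\omega_i,\partial_i\omega_j\rangle_U=\sum_{i,j}(\partial_i\mathbf n_j)\langle\omega_i,\omega_j\rangle_U\ge0,$$
because the second fundamental form of a convex domain is PSD. So the boundary term in (8) contributes a nonnegative amount.

For the middle term, $\partial_jG=G\hat A_jG$ gives
$$\Gamma_j=-(x_j+\operatorname{tr}G\hat A_j)I+\hat A_jG,\qquad-\partial_i\Gamma_j=(\delta_{ij}+\operatorname{tr}G\hat A_iG\hat A_j)I-\hat A_jG\hat A_iG.$$
Set $B_i=G^{1/2}\hat A_iG^{1/2}$, $w_i=G^{1/2}\omega_i$ and $T_{abc}=\sum_i(B_i)_{ab}(w_i)_c$. After division by $e^{-|x|^2/2}D$, the quantity $-\sum_{i,j}\langle\omega_i,(\partial_i\Gamma_j)\omega_j\rangle_U$ equals
$$\sum_i|w_i|^2+\sum_{i,j}\operatorname{tr}(B_iB_j)\,w_i^\top w_j-\sum_{i,j}w_i^\top B_jB_iw_j=\sum_i|w_i|^2+\sum_{a,b,c}\big(T_{abc}^2-T_{abc}T_{acb}\big).$$
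The last sum is nonnegative by the Cauchy–Schwarz inequality. Hence the right side of (8) is at least $\int_\Omega\sum_i|\omega_i|_U^2$. This gives $\lambda\ge1$ and proves (7).

**Step 2: an inequality for the mean resolvent.** Let $\bar G$ be the mean of $G$ under the probability measure proportional to $D\mathbf 1_\Omega\,d\gamma$. By symmetry, the mean of $Y$ is $tI$.

Apply (7) to $F=Yu$ for a fixed vector $u$. After normalization, the left side is
$$\min_p\big(t|u|^2-2p^\top u+p^\top\bar Gp\big)=t|u|^2-u^\top\bar G^{-1}u,$$
and the right side is $\sum_iu^\top\hat A_i\bar G\hat A_iu$. Therefore
$$\bar G^{-1}+\sum_i\hat A_i\bar G\hat A_i\succeq tI. \tag{9}$$
The matrix $DG$ is polynomial in $x$, so we may let $\delta\to0$. From now on $\bar G=\bar G(t)$ is defined with $\Omega=\Omega_t$, and (9) still holds.

**Step 3: integration in $t$.** By dominated convergence, $\|\bar G(t)\|$ is continuous in $t$ and tends to $0$ as $t\to\infty$. Testing (9) on a top eigenvector of $\bar G$ gives $\|\bar G\|^{-1}+\|\bar G\|\ge t$. For $t>2$ this excludes $\|\bar G\|=1$. By continuity $\|\bar G\|<1$, and hence $\|\bar G\|\le b$, where $b\in(0,1)$ solves $b+1/b=t$.

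Now (9) gives $\bar G\preceq(tI-b\hat V)^{-1}$. Since $t-b=1/b$, it follows that
$$\bar G-I/t\preceq(b^2/t)\hat V.$$

Let $Z(t)=\int_{\Omega_t}D\,d\gamma$. Since $D$ vanishes on $\partial\Omega_t$,
$$(\ln Z)'(t)=\operatorname{tr}(\bar G-I/t)\le2db^2/t.$$
Also $Z(t)\to1$ as $t\to\infty$. Thus
$$-\ln Z(2)\le2d\int_2^\infty\frac{b^2}t\,dt=2d\int_0^1\frac{b(1-b^2)}{1+b^2}\,db=d\ln(4/e).$$
The proposition follows from $\gamma(\Omega_2)\ge Z(2)$. □

### A.3. Proof of Theorem 3.1

We prove (4). Call a pair $(a,n)$ *admissible* if
$$\mathbb P(H+X\preceq a\sigma I)\ge\exp(-\mathbb EN_+(H+X))$$
holds in every dimension up to $n$, for every $H\preceq0$, every $\sigma>0$ and every Gaussian series with $\mathbb EX^2\preceq\sigma^2I$.

By scaling, it suffices to check $\sigma=1$. Write $\nu=\mathbb EN_+(H+X)$. We will use the two bounds
$$N_+(Z-LI)\le L^{-2}\operatorname{tr}Z_+^2\quad(L>0),\qquad\mathbb E\operatorname{tr}(H+X)_+^2\le2\nu. \tag{10}$$
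The first holds for every symmetric $Z$, and the second is Lemma 2.4(a).

**Step 1: the pair $(2\lceil\log_2(2n)\rceil,n)$ is admissible.** By (10) with $L=2$, replacing $H$ by $H-2I$ at least halves the expected number of positive eigenvalues. After $j=\lceil\log_2(2n)\rceil$ such shifts, this number is at most $\nu/(2n)\le1/2$. Markov's inequality gives
$$\mathbb P(H+X\preceq2jI)\ge1-\frac{\nu}{2n}\ge e^{-\nu}.$$

**Step 2: if $(a,2n)$ is admissible, then so is $(a/\sqrt2+2+\sqrt{10},\,n)$.** Put $L=\sqrt{10}$ and $a'=a/\sqrt2$. Write $X=X_1+X_2$, where $X_1,X_2$ are independent copies of $X/\sqrt2$. Let $\mathbb E_2$ and $\mathbb P_2$ refer to $X_2$ alone.

The function $\psi(X_1)=\mathbb E_2\operatorname{tr}(H+X_1+X_2)_+^2$ is convex. Jensen's inequality and (10) give
$$\operatorname{tr}(H+X_1)_+^2\le\psi(X_1),\qquad\mathbb E\psi(X_1)\le2\nu. \tag{11}$$

*The first half.* The event $K=\{H-LI\pm X_1\preceq a'I\}$ is closed, symmetric and convex in the Gaussian coordinates of $X_1$. Apply admissibility to two diagonal copies of $H-LI$ and the series $\operatorname{diag}(X_1,-X_1)$, whose variance bound is $1/2$. With (10) and (11), this gives
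$$\mathbb P(K)\ge\exp\big(-2\,\mathbb EN_+(H+X_1-LI)\big)\ge e^{-4\nu/L^2}. \tag{12}$$

*The second half.* Fix an outcome of $X_1$ in $K$, and put $Y=H-LI+X_1$. Let $P$ be the projection onto the positive eigenspace of $Y$, and let $Q=I-P$. Then
$$Y=PYP+QYQ,\qquad PYP\preceq a'P,\qquad QYQ\preceq0,\qquad\operatorname{tr}P\le\psi(X_1)/L^2.$$

Consider the Gaussian series $Z=X_2-QX_2Q=PX_2+QX_2P$. For every vector $u$,
$$|Zu|^2=|PX_2u|^2+|QX_2Pu|^2.$$
Since $\mathbb EX_2^2\preceq I/2$, this shows that $\mathbb E_2Z^2\preceq I$ and $\operatorname{tr}\mathbb E_2Z^2\le\operatorname{tr}P$. By Proposition 2.5, the event $K_1=\{\|Z\|\le2\}$ satisfies
$$\mathbb P_2(K_1)\ge e^{-\operatorname{tr}P}\ge e^{-\psi(X_1)/L^2}.$$

Next let $K_2=\{Q(Y\pm X_2)Q\preceq a'Q\}$. We have $\mathbb E_2(QX_2Q)^2\preceq Q/2$, so admissibility applies on two copies of the range of $Q$. A compression cannot increase the number of positive eigenvalues. Therefore
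$$\mathbb P_2(K_2)\ge\exp\big(-2\,\mathbb E_2N_+(Y+X_2)\big)\ge e^{-2\psi(X_1)/L^2}.$$

Both $K_1$ and $K_2$ are closed, symmetric and convex in the coordinates of $X_2$. Theorem 2.1 gives $\mathbb P_2(K_1\cap K_2)\ge e^{-3\psi(X_1)/L^2}$. On $K_1\cap K_2$,
$$Y+X_2=PYP+Q(Y+X_2)Q+Z\preceq a'P+a'Q+2I=(a'+2)I.$$

*Combining the halves.* Use Jensen's inequality, and then Corollary 2.2 with (11) and (12):
$$\begin{aligned}\mathbb P\big(H+X\preceq(a'+2+L)I\big)&\ge\mathbb P(K)\,\mathbb E\big[e^{-3\psi(X_1)/L^2}\mid K\big]\\&\ge\mathbb P(K)\exp\big(-3\,\mathbb E[\psi(X_1)\mid K]/L^2\big)\\&\ge e^{-10\nu/L^2}=e^{-\nu}.\end{aligned}$$

**Step 3: iteration.** Start from Step 1 in dimension $2^jn$ and apply Step 2 $j$ times. This shows that $(a,n)$ is admissible for
$$a=2^{1-j/2}\lceil\log_2(2^{j+1}n)\rceil+\frac{2+\sqrt{10}}{1-2^{-1/2}}.$$
The second term is less than $17.7$, and the first tends to $0$ as $j\to\infty$. So $(18,n)$ is admissible for every $n$. □

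### A.4. Proof of Theorem 3.3

Normalize $\sigma=1$. For $t\ge2$ we have $-\ln\mathbb P(|g|\le t)\ge\mathbb P(|g|>t)\ge\varphi(t)/t$. It therefore suffices to show
$$-\ln\mathbb P(\|X\|\le t)\le Cd\,\varphi(t)/t. \tag{13}$$
For $2\le t\le100$ this follows from Proposition 2.5. Assume $t>100$.

**The schedule.** Let $J$ be the least integer with $2^{-J}\le t^{-2}$. Put $w_j=2^{-j}$ for $1\le j\le J$, and $w_{J+1}=2^{-J}$. These weights sum to $1$.

Let $X_j$ be independent copies of $\sqrt{w_j}X$, and put $Y_j=X_1+\dots+X_j$. Then $Y_j$ has the law of $\sqrt{v_j}X$, where $v_j=1-w_j$ for $j\le J$ and $v_{J+1}=1$. Define
$$t_j=t-18\sum_{l>j}\sqrt{w_l},\qquad\rho_j=t_{j-1}-\frac1t.$$
Summing the geometric series gives
$$\rho_j\ge t-62\sqrt{w_j}-\frac1t\ge\frac t2. \tag{14}$$

**The conditioned process.** Start from $\tilde Y_0=0$. Given $\tilde Y_{j-1}$ with $\|\tilde Y_{j-1}\|\le t_{j-1}$, let
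$$K_j=\{\|\tilde Y_{j-1}\pm X_j\|\le t_j\},$$
viewed as a set of Gaussian coordinates of $X_j$. Obtain $\tilde Y_j$ by adding to $\tilde Y_{j-1}$ a sample of $X_j$ conditioned on $K_j$. Then $\|\tilde Y_j\|\le t_j$, and $t_{J+1}=t$.

The conditioned increments have density $\prod_j\mathbf 1_{K_j}/\gamma(K_j)$ with respect to the original ones. Hence $\mathbb P(\|X\|\le t)\ge\mathbb E\prod_j\gamma(K_j)$, where the expectation is over the conditioned process. Jensen's inequality and Corollary 3.2 give
$$-\ln\mathbb P(\|X\|\le t)\le2\sum_{j=1}^{J+1}\mathbb EN_{t_{j-1}}(\tilde Y_{j-1}+X_j). \tag{15}$$
Here $X_j$ is unconditioned and independent of $\tilde Y_{j-1}$.

For every convex $\psi\ge0$ of polynomial growth, induction on $j$ shows that
$$\mathbb E\psi(\tilde Y_j)\le\mathbb E\psi(\tilde Y_{j-1}+X_j)\le\mathbb E\psi(Y_j). \tag{16}$$
The first inequality is Corollary 2.2. The second is the induction hypothesis, applied to the convex function $Y\mapsto\mathbb E\psi(Y+X_j)$.

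**Summing the costs.** We have $N_{t_{j-1}}(Y)\le t^3\operatorname{tr}(|Y|-\rho_jI)_+^3$, and the right side is convex in $Y$. By (16), Lemma 2.4(b) and (14), the contribution of index $j$ to the right side of (15) is at most
$$\frac{24\,d\,t^3}{\rho_j^4}\,\varphi\Big(\frac{\rho_j}{\sqrt{v_j}}\Big)\le\frac{384\,d}t\,\varphi\Big(\frac{\rho_j}{\sqrt{v_j}}\Big).$$

Put $b_j=t\sqrt{w_j}$. By (14), $\rho_j^2\ge t^2-124b_j-2$. For $j\le J$ we also have $1/v_j\ge1+w_j$, so
$$\rho_j^2/v_j\ge t^2-124b_j-2+b_j^2/4.$$
For $j=J+1$ we have $b_j\le1$. Consequently the right side of (15) is at most
$$384\,d\,\frac{\varphi(t)}t\Big(e^{63}+\sum_{j=1}^Je^{1+62b_j-b_j^2/8}\Big).$$
The numbers $b_J,b_{J-1},\dots$ form a geometric progression with ratio $\sqrt2$ that starts in $(2^{-1/2},1]$. So the sum is bounded by a universal constant, which proves (13). □

### A.5. Proof of Theorem 4.1

Normalize $W=1$. Put
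$$\ell(u)=\ln(2+r/u),\qquad\Delta(u)=\sqrt{u\,\ell(u)},\qquad q(z)=\sum_iz_i(1-z_i).$$
The function $\Delta$ is increasing. It satisfies $\Delta(\kappa u)\le\sqrt\kappa\,\Delta(u)$ for $\kappa\ge1$, and $\Delta(\kappa u)\le C\kappa^{1/3}\Delta(u)$ for $\kappa\le1$.

To track the cardinality as well as the matrix error, measure a vector $y$ by
$$\|y\|_*=\max\Big\{\Big\|\sum_iy_iA_i\Big\|,\Big|\sum_iy_i\Big|\Big\}=\Big\|\sum_iy_i\operatorname{diag}(A_i,1)\Big\|.$$

**Step 1: signings, up to a constant factor.** For any set of $p$ indices, the Gaussian series with coefficients $\operatorname{diag}(A_i,1)$ satisfies (1) with $\sigma^2=p$ and $d\le2r$. Take $t=C\sqrt{\ell(p)}$ in Theorem 3.3, with $C$ large. The corresponding norm ball then has measure at least $e^{-cp}$.

Theorem 2.3 now signs a constant fraction of these indices with error at most $C\Delta(p)$. Repeat on the remaining indices and sum the geometrically decaying errors. This gives a full signing $\chi$ of the $p$ indices with $\|\chi\|_*\le C\Delta(p)$.

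**Step 2: rounding to a grid.** Let $y_i=\min\{z_i,1-z_i\}$, suppose that $\sum_iy_i\le u$, and let $\delta=2^{-j}$ for an integer $j\ge0$. We claim that some $z'\in(\delta\mathbb Z\cap[0,1])^m$ has at most $u/\delta$ fractional entries and satisfies
$$\|z'-z\|_*\le C\sqrt\delta\,\Delta(u),\qquad q(z')\le q(z)+2\delta u. \tag{17}$$

We round binary digits, following Lovász, Spencer and Vesztergombi (1986). A change in $y_i$ is a change in $z_i$ up to a fixed sign. First round $y$ down to a dyadic grid so fine that the error is negligible.

Then treat each level $l>j$, from the finest to the coarsest. At most $2^lu$ entries are odd multiples of $2^{-l}$. Move them by $\pm2^{-l}$, using a signing from Step 1 or its negative, whichever does not increase $\sum_iy_i$. The error at this level is at most $C2^{-l}\Delta(2^lu)\le C2^{-l/2}\Delta(u)$.

Summing over $l$ gives the first bound in (17). The final vector $y'$ has $\sum_iy_i'\le\sum_iy_i$, which bounds the number of fractional entries. It also has $|y_i'-y_i|\le\delta$, so $(y_i')^2\ge y_i^2-2\delta y_i$. These two facts give the second bound in (17).

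**Step 3: a conditioned Gaussian walk.** Fix a power of two $\delta\le1/8$. Step 2 with $u=2v$ gives a point $z^0$ with at most $2v/\delta$ fractional entries and $q(z^0)\le(1+4\delta)v$. From $z^0$ we run a walk in the cube, in the style of Lovett and Meka (2015).

Choose $\lambda\ge2$ large and $h\in(0,\delta/2]$ small, depending only on $\delta$, so that
$$8\delta^{-3}e^{-\lambda^2/2}-\ln\mathbb P(|g|\le\delta^2/h)\le\delta^2/4. \tag{18}$$
Set
$$B=(1+9\delta)v,\qquad s=\sqrt{2B\ell(v)}+\lambda\sqrt B,\qquad\theta=s/B.$$

At the current point $z^j$, call an index $i$ *active* if $\delta^2\le z_i^j\le1-\delta^2$. Let $p_j$ be the number of active indices. With $\Phi$ as in Lemma 2.4(c), define
$$Y_j=\sum_i(z_i^j-z_i^0)A_i,\qquad\beta_j=h^2\sum_{l<j}p_l,\qquad\Psi_j=\Phi(Y_j)\,e^{\theta^2(B-\beta_j)/2}.$$
The walk stops with *success* if $p_j<\delta v$. Otherwise it stops with *failure* if $\beta_j+h^2p_j>B$ or $\Psi_j>\Psi_0/\delta^2$.

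If the walk has not stopped, consider the series $X(x)=h\sum_{i\text{ active}}x_iA_i$. It satisfies (1) with $\sigma^2=h^2p_j$ and $d\le r$. Let $K$ be the set from Corollary 3.2 for $Y_j$ and $s$, intersected with the cube $\{\|x\|_\infty\le\delta^2/h\}$. Sample $x$ from $\gamma$ conditioned on $K$, and put $z^{j+1}=z^j+hx$.

This walk stays in $[0,1]^m$, and it is a martingale because $K$ is symmetric. By Corollary 2.2 and Lemma 2.4(c), $\Psi_j$ is a nonnegative supermartingale.

*Each step makes progress.* Since $\theta s\ge\lambda^2\ge4$, we have $N_s\le4e^{-\theta s}\Phi$. Lemma 2.4(c) and the stopping rules give
$$\mathbb EN_s(Y_j+X)\le4e^{-\theta s}\Psi_j\le4\delta^{-2}re^{-s^2/(2B)}\le4\delta^{-2}ve^{-\lambda^2/2}\le4\delta^{-3}e^{-\lambda^2/2}p_j.$$
By Corollary 3.2, Theorem 2.1 and (18), it follows that $\gamma(K)\ge e^{-\delta^2p_j/4}$. Jensen's inequality then gives
$$\exp\big(-\tfrac\delta2\,\mathbb E[|x|^2\mid K]\big)\le\mathbb E\big[e^{-\delta|x|^2/2}\mid K\big]\le(1+\delta)^{-p_j/2}e^{\delta^2p_j/4}.$$
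Hence $\mathbb E[|x|^2\mid K]\ge(1-\delta)p_j$. So the step decreases $q$ by at least $(1-\delta)h^2p_j$ in conditional expectation.

*Some run succeeds.* Each step increases $\beta_j$ by at least $h^2\delta v$. The stopping time therefore satisfies $T\le B/(h^2\delta v)=O_\delta(1)$. Since $q\ge0$,
$$\mathbb E\beta_T\le\frac{(1+4\delta)v}{1-\delta}\le(1+6\delta)v.$$
There are three bad events to exclude.

- We have $h^2p_T\le\delta v$, so failure by the first rule forces $\beta_T>(1+8\delta)v$. By Markov's inequality, this has probability at most $(1+6\delta)/(1+8\delta)\le1-\delta$.
- Failure by the second rule has probability at most $\delta^2$, by the supermartingale property.
- By Corollary 2.2, the martingale $\sum_i(z_i^j-z_i^0)$ has second moment at most $B$ at time $T$. It exceeds $\sqrt B/\delta$ in absolute value with probability at most $\delta^2$.

These probabilities sum to less than $1$. So there is a successful run with $|\sum_i(z_i^T-z_i^0)|\le\sqrt B/\delta$. On every run, the definition of $K$ and the Cauchy–Schwarz inequality give
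$$\|Y_T\|\le s+18\sum_{j<T}h\sqrt{p_j}\le s+18\sqrt{TB}.$$

**Step 4: finishing.** After a successful run,
$$\sum_i\min\{z_i^T,1-z_i^T\}\le\delta v+\delta^2\cdot\frac{2v}\delta=3\delta v.$$
Step 2 with grid size $1$ rounds $z^T$ to some $\xi'\in\{0,1\}^m$ with
$$\|\xi'-z^T\|_*\le C\Delta(3\delta v)\le C\delta^{1/3}\Delta(v).$$

Altogether, the excess $\sum_i\xi_i'-\sum_iz_i$ is at most $C\delta^{1/3}\Delta(v)+\sqrt B/\delta$. If it is positive, change ones to zeros until it is not. This changes the matrix by at most the excess plus $1$ in norm. The resulting vector $\xi$ satisfies $\sum_i\xi_i\le\sum_iz_i$ and
$$\Big\|\sum_i(\xi_i-z_i)A_i\Big\|\le\big(\sqrt{2(1+9\delta)}+C\delta^{1/3}\big)\Delta(v)+O_\delta(\sqrt v).$$
Choosing $\delta$ small in terms of $\epsilon$ completes the proof. □
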